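\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Rinv}{\mathsf R_{\mathrm{INV}}}
\newcommand{\bo}{\bar\omega}

\title{Exact Minimax Rates for Inverse Risk in Invertible Regression\\ without a Lower Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a Lipschitz bijection of the cube $[-1,1]^d$, $d\ge2$, and of its inverse from $n$ noisy observations. For planar bi-Lipschitz maps, Okuno and Imaizumi found the minimax inverse risk with a fourth-power penalty up to logarithmic factors. We show that their rate $n^{-2/(d+2)}$ holds without logarithms, in every dimension $d\ge2$, and with no assumption on the inverse. In this generality the fourth power is the smallest for which the rate holds. Indeed, the minimax squared $L^2$-risk for the inverse has exact order $n^{-1/(d+2)}(\log n)^{-(d+1)/(d+2)}$. More generally, we determine both risks under a prescribed modulus of continuity of the inverse, with constants that do not depend on the modulus. The lower bound is proved by a percolation argument. The upper bound combines a homotopy formula with a multiscale deconvolution, and is attained by an estimator that is always a homeomorphism.
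\end{abstract}

\section{Introduction}

\subsection{Background}

The inverse of a regression function is the object of interest in calibration \citep{osborne,tang}, and estimators that can be inverted are the basis of normalizing flows \citep{rezende}. In one dimension, a continuous function is invertible when it is strictly monotone. In higher dimensions there is no such description, and much less is known about the attainable accuracy.

The closest earlier work is \citet{OI}. They introduced an inverse risk, which adds a penalty $\psi$ of the $L^2$-error of the inverse to the usual squared error, and studied it for bi-Lipschitz bijections of a square ($d=2$). They proved a lower bound of order $n^{-2/(d+2)}$. They matched it up to logarithmic factors for $\psi(z)=z^4$, and for $\psi(z)=z^2$ when the bi-Lipschitz constant is at most $2^{1/4}$. Their estimator is invertible outside a set of vanishing measure. Among their open problems are the extension to $d\ge3$ and the removal of the lower Lipschitz bound, which excludes maps as simple as $(x_1,x_2)\mapsto(x_1^3,x_2)$.

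The second problem calls for a different analysis. Under a lower Lipschitz bound, the error of the inverse is controlled by the error of the map. Without it, a large region can be squeezed into a thin layer, across which the inverse almost jumps. The question is then how accurately such layers can be located.

\subsection{Problem Setting}

Let $I=[-1,1]$, $d\ge2$ and $L>1$. We call $\omega:(0,\infty)\to(0,\infty]$ a \emph{modulus} if $\omega(t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge Lt$. Define
\[
\F_\omega:=\bigl\{f:I^d\to I^d\text{ bijective and $L$-Lipschitz}\ \big|\ |f^{-1}(y)-f^{-1}(y')|\le\omega(|y-y'|)\text{ for }y\ne y'\bigr\}.
\]
By compactness, these maps are homeomorphisms. The choice $\omega(t)=Lt$ gives the bi-Lipschitz class of \citet{OI} with constant $L$. The choice $\omega\equiv\infty$ gives the class $\F_\infty$ of \emph{all} $L$-Lipschitz bijections.

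We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
\[
Y_i=f_*(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N_d(0,\sigma^2\mathrm{Id}),\qquad f_*\in\F_\omega .
\]
Here $\sigma>0$, $\varepsilon_i$ is independent of $X_i$, and the law $P_X$ of $X_i$ has a density on $I^d$ with values in $[\underline p,\overline p]\subset(0,\infty)$. Estimators may depend on $L,\omega,\sigma,\underline p,\overline p$.

\subsection{Analysis Framework with Inverse Risk}

We use the two risks of \citet{OI}. For an estimator $\bar f_n$, let $\bar f_n^\ddagger(y)$ be the solution of $\bar f_n(x)=y$ if there is exactly one, and a fixed point outside $I^d$ otherwise. Set
\begin{align*}
\Rinv(\bar f_n,f_*)&:=\E\Bigl[\|\bar f_n-f_*\|_{L^2(P_X)}^2+\psi\bigl(\|\bar f_n^\ddagger-f_*^{-1}\|_{L^2(P_X)}\bigr)\Bigr],\\
\Rinv^\ddagger(\bar f_n,f_*)&:=\E\|\bar f_n^\ddagger-f_*^{-1}\|_{L^2(P_X)}^2 .
\end{align*}
We consider all power penalties $\psi(z)=z^q$, $q>0$. The norm of $L^2(P_X)$ is equivalent to the Lebesgue $L^2$-norm, and we work with the latter.

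\subsection{Approach and Results}

Put $\bo:=\min\{\omega,1\}$ and
\begin{equation}\label{eq:rates}
\gamma_n:=n^{-1/(d+2)},\qquad
\ell_n:=\log\frac{e\,\bo(\gamma_n)}{\gamma_n},\qquad
\delta_n:=\bigl(n\,\ell_n^{\,d+1}\bigr)^{-1/(d+2)},\qquad
r_n:=\delta_n\,\bo(\delta_n).
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $L>1$ and $\psi(z)=z^q$ with $q>0$. For every modulus $\omega$ and all $n\ge n_0$,
\[
\inf_{\bar f_n}\sup_{f_*\in\F_\omega}\Rinv(\bar f_n,f_*)\asymp n^{-2/(d+2)}+r_n^{q/2},
\qquad
\inf_{\bar f_n}\sup_{f_*\in\F_\omega}\Rinv^\ddagger(\bar f_n,f_*)\asymp r_n .
\]
The infima are over all measurable estimators, and both rates are attained by one estimator with values in $\F_\omega$. Neither $n_0$ nor the implied constants depend on $\omega$.
\end{theorem}

In this paper $\asymp$ hides only constants, never logarithms. The main cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
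\begin{tabular}{lll}
\hline
Inverse & $\omega(t)$ & Order of $r_n$\\ \hline
Lipschitz & $Lt$ & $n^{-2/(d+2)}$\\
Ill-conditioned & $L't$, \ $L\le L'\le n^{1/(d+2)}$ & $L'\,\{n\log^{d+1}(eL')\}^{-2/(d+2)}$\\
H\"older & $Lt+t^\beta$, \ fixed $\beta\in(0,1)$ & $(n\log^{d+1}n)^{-(1+\beta)/(d+2)}$\\
Unrestricted & $\infty$ & $(n\log^{d+1}n)^{-1/(d+2)}$\\ \hline
\end{tabular}
\end{center}
The first row removes the logarithms and the restrictions $d=2$ and $L\le2^{1/4}$ from the results of \citet{OI}. It is the easy case, and our main contribution is the remaining rows. The last row has the following consequence.

\begin{corollary}
Over the class $\F_\infty$ of all $L$-Lipschitz bijections, the minimax inverse risk with $\psi(z)=z^q$ has order $n^{-2/(d+2)}$ if and only if $q\ge4$.
\end{corollary}

The length $\delta_n$ is the accuracy with which a thin layer can be located. When $\ell_n\to\infty$ it is smaller than the accuracy $\gamma_n$ with which $f_*$ can be estimated, because many distant covariates carry information on the same part of the layer. The gain is only logarithmic, because small unknown oscillations of $f_*$ turn the pooling of this information into a deconvolution problem. Logarithmic gains of a similar origin are known for nonsmooth functionals \citep{LNS,CL,HJM}.

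\subsection{Symbols and Notations}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $e_j$ for the coordinate vectors, $\Omega=(-1,1)^d$, and $\|\cdot\|_p$ for the Lebesgue $L^p$-norm on $I^d$. The total variation norm of a signed measure $\mu$ is $\|\mu\|$. Positive constants $c,C$ may change between occurrences. They, and the meaning of ``$n$ large'', depend only on $d,L,\sigma,\underline p,\overline p,q$. The monotonicity of $\bo(t)$ and $\bo(t)/t$ gives, for $n$ large,
\begin{equation}\label{eq:basic}
1\le\ell_n\le\log n,\qquad e^{\ell_n-1}\le\bo(\delta_n)/\delta_n\le\ell_ne^{\ell_n-1}.
\end{equation}
The lower and upper bound analyses use separate auxiliary notation.

\subsection{Organization}

Section~\ref{sec:rep} gives a representation of inverse functions. Sections~\ref{sec:lower} and \ref{sec:upper} state the lower and upper bounds, which together prove Theorem~\ref{thm:main}, and give the constructions. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

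\section{Homotopy Representation of Inverse Functions}\label{sec:rep}

We compare two inverses through a third map $F$, which need not be invertible. The comparison is an integral over the covariate space, so that it can be estimated piece by piece.

Every $u\in\F_\infty$ preserves $\partial I^d$, by invariance of domain. It also has an orientation $\varsigma(u)\in\{\pm1\}$ with $\varsigma(u)\det Du\ge0$ a.e. Indeed, where $Du$ exists and is nonsingular, the sign of its determinant is the local degree, which is constant for a homeomorphism of a connected open set.

To remove boundary terms, define
\[
\Pi(x,z):=z\,\max\Bigl\{1,\ \frac{1-L\operatorname{dist}(x,\partial I^d)}{\max\{|z|_\infty,1/2\}}\Bigr\},\qquad x\in I^d,\ z\in\R^d .
\]
The scalar factor is bounded, Lipschitz, and equal to one for $|z|_\infty\ge1$. Hence $\Pi$ is $C$-Lipschitz. Since $|u(x)|_\infty\ge1-L\operatorname{dist}(x,\partial I^d)$ for $u\in\F_\infty$, we have
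\begin{equation}\label{eq:Pi}
\Pi(x,u(x))=u(x),\qquad\text{and}\qquad \Pi(x,z)\notin\Omega\ \text{ if }x\in\partial I^d,\ |z|_\infty\ge1/2 .
\end{equation}
Let $u\in\F_\infty$, and let $F:I^d\to\R^d$ and $\chi:I^d\to\R$ be Lipschitz. Put
\begin{equation}\label{eq:H}
H(x,s):=\Pi\bigl(x,(1-s)u(x)+sF(x)\bigr),\qquad s\in[0,1].
\end{equation}
For a Borel set $Q\subset I^d$, define a signed measure on $\Omega$ by
\begin{equation}\label{eq:Delta}
\Delta^Q_\chi[u,F](B):=-\int_Q\int_0^1\mathbf 1\{H(x,s)\in B\}\;\nabla\chi^\top\adj(D_xH)\,\partial_sH\dd s\dd x,
\end{equation}
where $\adj$ is the adjugate matrix. We omit $Q$ when $Q=I^d$.

\begin{proposition}[Homotopy representation]\label{prop:rep}
Let $f,\check f\in\F_\infty$, and suppose $|F-f|\le1/2$ and $|F-\check f|\le1/2$ on $I^d$. Then $f$ and $\check f$ have the same orientation $\varsigma$, and as measures on $\Omega$,
\[
(\chi\circ\check f^{-1})\dd y+\varsigma\,\Delta_\chi[\check f,F]=(\chi\circ f^{-1})\dd y+\varsigma\,\Delta_\chi[f,F].
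\]
\end{proposition}

This is an application of the classical homotopy formula \citep[4.1.9]{federer}. We will take $\check f$ to be a pilot estimator and $F$ to be very close to $f=f_*$. The left side is then what we estimate, and the last term is the bias.

Partition $I^d$ into cubes of side $\delta$, called \emph{cells}. For a signed measure $\mu$ on $\Omega$, let $S\mu$ be the function equal to $\delta^{-d}\mu(Q\cap\Omega)$ on each cell $Q$. On functions, $S$ takes cell averages.

\begin{lemma}\label{lem:BV}
For $f\in\F_\infty$ and Lipschitz $\chi$, we have $\|S(\chi\circ f^{-1})-\chi\circ f^{-1}\|_1\le C\delta\|\nabla\chi\|_1$.
\end{lemma}

The lemma expresses that $f^{-1}$ has bounded variation, which is known under weaker assumptions \citep{HKO,CHM}.

\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Minimax Lower Bound of the Inverse Risk}

\begin{theorem}\label{thm:lower}
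For $n$ large, every modulus $\omega$, and all estimators $\bar g_n,\bar f_n:I^d\to\R^d$,
\[
\sup_{f_*\in\F_\omega}\PP\bigl(\|\bar g_n-f_*^{-1}\|_2^2\ge c\,r_n\bigr)\ge\frac1{16},\qquad
\sup_{f_*\in\F_\omega}\PP\bigl(\|\bar f_n-f_*\|_2^2\ge c\,\gamma_n^2\bigr)\ge\frac1{16}.
\]
\end{theorem}

Taking $\bar g_n=\bar f_n^\ddagger$ gives the lower bounds in Theorem~\ref{thm:main}. The second inequality is the usual hypercube bound \citep[Chapter 2]{tsybakov}; its planar case is due to \citet{OI}.

\subsection{Proof Outline: Construction of a Subset of \texorpdfstring{$\F_\omega$}{the Class}}\label{sec:constr}

We squeeze long blocks into thin layers and put a sine wave of unknown sign on each layer. If everything else were known, all observations in a block could be averaged to find the sign. To prevent this, we shift the phase of the wave by a random number $w$ of half-periods, which varies over the block. Recovering the sign then requires the parity of $w$. We hide this parity by comparing the experiment with a percolation model, following the information-percolation method of \citet{AB} and \citet{PW}.

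\paragraph{Scales.} Let $\rho=1-L^{-1/2}$, and let $\alpha,c_0,c_1\in(0,1)$ be small constants with $\alpha\le1/6$ and $c_0\le\rho/8$. Put
\[
N:=\max\{1,\lfloor c_1\bo(\delta_n)/\delta_n\rfloor\},\qquad K:=\lfloor\log(eN)\rfloor,\qquad h:=c_0\delta_n .
\]
By \eqref{eq:basic}, $K\le2\ell_n$. Thus
\begin{equation}\label{eq:scales}
1\le K\le N\le e^K,\qquad Nh\le c_0,\qquad Nh^2\asymp r_n,\qquad nh^{d+2}K^{d+1}\le2^{d+1}c_0^{d+2}.
\end{equation}

\paragraph{Squeezing.} Place in $[-1/2,1/2]$ as many consecutive intervals of length $8Nh/\rho$ as fit. Let $a:I\to I$ be the continuous function that is the identity outside these intervals and is defined on each of them as follows. It has slope $1/N$ on the concentric subinterval of length $8Nh$, and slope $(1-\rho/N)/(1-\rho)\in[1,\sqrt L]$ on the rest. It maps each interval onto itself. Put $f_0(x):=(a(x_1),x_2,\dots,x_d)$ and
\[
\|u\|_B:=\max\Bigl\{\frac{|u_1|}{Nh},\frac{|u_2|}{Nh},\frac{|u_3|}{Kh},\dots,\frac{|u_d|}{Kh}\Bigr\},\quad
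B(r):=\{\|u\|_B\le r\},\quad \zeta_r(u):=\min\{1,(r-\|u\|_B)_+\}.
\]
Choose \emph{blocks} $x^m+B(4)\subset[-1/2,1/2]^d$, $m=1,\dots,M$, with disjoint interiors, such that each $x_1^m$ is the midpoint of one of the intervals. A grid arrangement gives $M\vol B(4)\ge2^{-d}\rho$.

\paragraph{The phase field.} Let $\Lambda:=\{k\in\Z^2\mid k_1\equiv k_2\bmod K\}$. For $\theta:\Lambda\to\{0,1\}$, define $\epsilon(k)\in\{0,1\}$ and $w_\theta$ by
\[
\epsilon(k)\equiv\theta(k)+\theta(k+(1,1))\pmod2,\qquad
w_\theta(v):=\sum_{k\in\Lambda\cap(v+\{0,\dots,K-1\}^2)}\epsilon(k)\quad(v\in\Z^2).
\]
Extend $w_\theta$ to $\R^2$ by bilinear interpolation. Each row and each column of a $K\times K$ window contains exactly one point of $\Lambda$. Hence $0\le w_\theta\le K$ and $|\partial_1w_\theta|,|\partial_2w_\theta|\le1$.

\paragraph{The maps.} Attach to the $m$th block a bit $b_m\in\{0,1\}$ and an array $\theta_m$. On that block, with $u=x-x^m$, set
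\[
W(x):=x+\alpha h\,\zeta_4(u)\,w_{\theta_m}(u_1/h,u_2/h)\,e_2,\qquad
\xi(x):=(-1)^{b_m}\alpha^2h\,\zeta_3(u)\sin\frac{\pi W_2(x)}{\alpha h}.
\]
Outside the blocks, set $W(x)=x$ and $\xi(x)=0$. Finally, let
\[
f_{b,\theta}:=f_0\circ W+\xi\,e_1 .
\]
Only finitely many entries of the arrays matter. Our prior makes all $b_m$ and $\theta_m(k)$ independent fair bits.

\begin{proposition}\label{prop:member}
For $\alpha,c_1$ small enough, every $f_{b,\theta}$ belongs to $\F_\omega$. On $E_m:=f_0(x^m+B(1))$, the first coordinate of its inverse is
\begin{equation}\label{eq:sep}
(f_{b,\theta}^{-1})_1(y)=a^{-1}(y_1)-(-1)^{b_m}\alpha^2Nh\,\sin\frac{\pi y_2}{\alpha h}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:hide}
For $c_0$ small enough and $n$ large, every estimator $\hat b_m$ of $b_m$ satisfies $\PP(\hat b_m\ne b_m)\ge1/8$ under the prior.
\end{proposition}

The right side of \eqref{eq:sep} does not involve $\theta$. An accurate estimate of the inverse would therefore reveal most of the bits, which Proposition~\ref{prop:hide} forbids. See Appendix~\ref{app:lower} for the proofs.

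\section{Upper Bound Analysis}\label{sec:upper}

\subsection{Minimax Upper Bound of the Inverse Risk}

\begin{theorem}\label{thm:upper}
Let $q'=\max\{q,2\}$. For $n$ large and every modulus $\omega$, there is an estimator $\hat f_n$ with values in $\F_\omega$ such that
\[
\sup_{f_*\in\F_\omega}\E\Bigl(\gamma_n^{-1}\|\hat f_n-f_*\|_2+r_n^{-1/2}\|\hat f_n^{-1}-f_*^{-1}\|_2\Bigr)^{q'}\le C .
\]
\end{theorem}

Since $\hat f_n^\ddagger=\hat f_n^{-1}$, this gives the upper bounds in Theorem~\ref{thm:main}.

\subsection{Idea and Preparation for Invertible Estimator}\label{sec:prep}

Like \citet{OI}, we correct a pilot estimator on a grid. Our grid is too fine for the values of $f_*$ to be estimated to within the mesh size. However, any bounded function of a few slightly perturbed values can be estimated \emph{without bias}, at the price of a larger variance. Proposition~\ref{prop:rep} writes the correction as a sum of many such functions, and the summation absorbs this variance.

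Fix an integer $k_0>q'$. Split the sample into $2k_0-1$ groups, and each group into $2^d+1$ parts, all of equal size; discard any remainder. Until the final step we work with one group. One of its parts is reserved for the pilot, and the others are indexed by $\{0,1\}^d$.

Let $p:=d+2$, and let $K=2^J\le\log n$ with an integer $J\ge0$. Put
\begin{equation}\label{eq:A}
A:=\frac{2}{\lceil(n/K)^{1/p}\rceil},\qquad\delta:=\frac AK,\qquad\text{so that}\quad nA^{d+2}\asymp K,\quad\delta\asymp(nK^{d+1})^{-1/(d+2)} .
\end{equation}
Divide $I^d$ into cubes of side $A$, and bisect them $J$ times to obtain cells of side $\delta$. Colour the vertices of the cells by the parities of their grid coordinates. The $2^d$ vertices of a cell $Q$, which form the set $\mathcal V(Q)$, then have distinct colours. Call the design \emph{regular} if each part has in each cell at least half the expected number of covariates, hence at least $cn\delta^d$.

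\begin{proposition}[Multiscale deconvolution]\label{prop:deconv}
Condition on a regular design. For each vertex $v$ there are a nonrandom probability measure $\mu_v$ on $\R^d$, depending on $f_*$, and a random signed measure $\hat\mu_v$, computed from the observations within distance $CA$ of $v$ in the part indexed by the colour of $v$, such that
\begin{enumerate}[(i)]
\item $\E\int\Phi\dd\hat\mu_v=\int\Phi\dd\mu_v$ for every bounded Borel function $\Phi$;
\item $\int|z-f_*(v)|^p\,\mu_v(\mathrm dz)\le C\delta^p$;
\item $\E\|\hat\mu_v\|^2\le e^{CK}$.
\end{enumerate}
\end{proposition}

The measures are constructed in Appendix~\ref{app:deconv}. At scale $A$ we use a deconvolution kernel \citep{SC}. At the finer scales we use unbiased estimation of approximating polynomials, as in \citet{LNS}, \citet{CL} and \citet{HJM}. The degrees decrease geometrically with the scale, which keeps the exponent in (iii) linear in $K$.

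\subsection{Invertible Estimator}\label{sec:est}

\begin{enumerate}
\item[(i-a)] \textbf{Pilot.} From the reserved part, construct $\check f\in\F_\omega$ with $\E\|\check f-f_*\|_{p^2}^{p^2}\le C\gamma_n^{p^2}$ (Lemma~\ref{lem:pilot}).

\item[(i-b)] \textbf{Perturbations of the pilot.} Let $\phi_v$ be the multilinear hat functions of the grid, and let $[\,\cdot\,]_A$ be the projection onto the ball of radius $A$ centred at zero. For $z=(z_v)_v$ with $z_v\in\R^d$, put
\[
F_z:=\check f+\sum_v\phi_v\,[z_v-\check f(v)]_A .
\]
On a cell $Q$, this map depends only on $(z_v)_{v\in\mathcal V(Q)}$. Put $\hat\mu_Q:=\bigotimes_{v\in\mathcal V(Q)}\hat\mu_v$.

\item[(i-c)] \textbf{Estimator of the inverse.} Let $T:=\lceil1/\bo(\delta)\rceil$ and $\lambda:=2/T\in[\bo(\delta),2\bo(\delta)]$. Let $\operatorname{clip}$ be the projection of $\R$ onto $[0,\lambda]$. For a fixed coordinate $j$, define
\[
\chi_t(x):=\operatorname{clip}\bigl(x_j+1-(t-1)\lambda\bigr),\qquad t=1,\dots,T,
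\]
so that $x_j=-1+\sum_t\chi_t(x)$. Set
\[
V_{t,Q}:=\int S\Delta_{\chi_t}^Q[\check f,F_z]\,\hat\mu_Q(\mathrm dz),\qquad
G_t:=S(\chi_t\circ\check f^{-1})+\varsigma(\check f)\sum_QV_{t,Q},
\]
and $\tilde g_j:=-1+\sum_t\operatorname{clip}(G_t)$. This defines $\tilde g:I^d\to I^d$. If the design is not regular, set $\tilde g:=0$.

\item[(ii)] \textbf{Invertible estimator.} Let $(\check f^{(l)},\tilde g^{(l)})$ be the output of the $l$th group. For $u\in\F_\omega$, put
\[
\varrho_l(u):=\gamma_n^{-1}\|u-\check f^{(l)}\|_2+r_n^{-1/2}\|u^{-1}-\tilde g^{(l)}\|_2,\qquad
\varrho(u):=\operatorname*{median}_{1\le l\le2k_0-1}\varrho_l(u).
\]
Fix a sequence that is dense in $\F_\omega$ for the $L^2\times L^2$ distance between pairs $(u,u^{-1})$. Let $\hat f_n$ be its first element with $\varrho(\hat f_n)<\inf_{\F_\omega}\varrho+1$.
\end{enumerate}

The median is a standard device for improving tail bounds; see \citet{HS}. The main estimate concerns step (i-c).

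\begin{proposition}\label{prop:gtilde}
There is a constant $C_1\ge1$ such that, for $n$ large and every $K=2^J\le\log n$,
\[
\sup_{f_*\in\F_\omega}\E\|\tilde g-f_*^{-1}\|_2^2\le C\bigl\{\delta\,\bo(\delta)+e^{C_1K}\delta^2\bigr\}.
\]
\end{proposition}

We take $K$ to be the largest power of two not exceeding $\max\{1,\ell_n/C_1\}$. See Appendix~\ref{app:upper} for the proofs.

\section{Conclusions and Future Research Directions}\label{sec:concl}

We determined the minimax inverse risk for Lipschitz bijections of a cube, from the bi-Lipschitz case to the case of an unrestricted inverse. The lower Lipschitz bound has no effect on the rate under the fourth-power penalty, and it has an effect under every smaller power. We leave three problems open.
\begin{enumerate}[(i)]
\item Our estimator uses $\omega$ and the Gaussian noise law. We do not know whether the same rates can be attained without this knowledge.
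\item Steps (i-a) and (ii) search over $\F_\omega$, and we make no claim about their computational cost.
\item For maps with more than one derivative and an unrestricted inverse, our results do not determine the rate.
\end{enumerate}

\appendix

\section{Supporting Lemmas}

\begin{lemma}\label{lem:homotopy}
Let $H:I^d\times[0,1]\to\R^d$ and $\chi:I^d\to\R$ be Lipschitz, and write $H_s=H(\cdot,s)$. If the support of $\varphi\in C_c^1(\R^d)$ is disjoint from $H(\partial I^d\times[0,1])$, then
\[
\Bigl[\int_{I^d}\chi\,\varphi(H_s)\det DH_s\dd x\Bigr]_{s=0}^{s=1}
=-\int_{I^d}\int_0^1\varphi(H)\,\nabla\chi^\top\adj(D_xH)\,\partial_sH\dd s\dd x .
\]
\end{lemma}

\begin{proof}
For smooth $H$, the Piola identity gives
\[
\partial_s\{\varphi(H)\det D_xH\}=\operatorname{div}_x\{\varphi(H)\adj(D_xH)\,\partial_sH\}.
\]
Multiply by $\chi$ and integrate by parts; the boundary term vanishes by the support condition. For Lipschitz $H$, extend $H$ to $\R^{d+1}$ by nearest-point projection, mollify, and integrate over $s\in[-1,2]$. The support condition persists for small mollification radii. The maps converge uniformly, and their derivatives converge boundedly a.e. This also holds on the slices $s=-1,2$, near which the extension does not depend on $s$. Dominated convergence completes the proof.
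\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Let $\varphi\in C_c^1(\Omega)$ and $u\in\{f,\check f\}$. By \eqref{eq:Pi}, the homotopy \eqref{eq:H} starts at $u$ and maps $\partial I^d\times[0,1]$ outside $\Omega$. Lemma~\ref{lem:homotopy} and the area formula give
\[
\varsigma(u)\int\varphi\cdot(\chi\circ u^{-1})\dd y+\int\varphi\dd\Delta_\chi[u,F]=\int\chi\,\varphi(H_1)\det DH_1\dd x .
\]
The right side does not depend on $u$, since $H_1(x)=\Pi(x,F(x))$. The choice $\chi=1$ shows that the orientations agree, and the identity follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BV}]
Let $\varphi\in C_c^1(\Omega)$. Apply Lemma~\ref{lem:homotopy} to $H=f+s\tau e_i$ with small $\tau$, divide by $\tau$, and let $\tau\to0$. The area formula gives
\[
\Bigl|\int\partial_i\varphi\cdot(\chi\circ f^{-1})\dd y\Bigr|\le C\|\varphi\|_\infty\|\nabla\chi\|_1 .
\]
So the variation of $\chi\circ f^{-1}$ in $\Omega$ is at most $C\|\nabla\chi\|_1$. Sum the Poincar\'e inequality for functions of bounded variation over the cells.
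\end{proof}

\begin{lemma}\label{lem:pilot}
From $cn$ observations one can construct $\check f$, with values in a fixed countable subset of $\F_\omega$, such that $\E\|\check f-f_*\|_{p^2}^{p^2}\le C\gamma_n^{p^2}$ for all $f_*\in\F_\omega$.
\end{lemma}

\begin{proof}
Let $f'$ average the responses on cubes of side $\asymp\gamma_n$, with the averages projected onto $I^d$ and the value zero on empty cubes. Except with probability $\exp(-c\gamma_n^{-2})$, a given cube contains at least $cn\gamma_n^d=c\gamma_n^{-2}$ points. In that case the average has bias at most $C\gamma_n$ and Gaussian error of variance at most $C\gamma_n^2$. So $f'$ satisfies the stated bound. In a fixed $L^{p^2}$-dense sequence of $\F_\omega$, let $\check f$ be the first element whose distance to $f'$ is within $\gamma_n$ of the infimum. Then $\|\check f-f_*\|_{p^2}\le2\|f'-f_*\|_{p^2}+\gamma_n$.
\end{proof}

\begin{lemma}[Erasure]\label{lem:erasure}
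Let $P_1,\dots,P_m$ be laws with $\sup_B|P_i(B)-P_j(B)|\le\tau<1/m$ for all $i,j$. A draw from $P_i$ can be simulated, without knowing $i$, from a message that discloses $i$ with probability $m\tau$ and is blank otherwise.
\end{lemma}

\begin{proof}
The densities satisfy $\min_ip_i\ge p_1-\sum_i(p_1-p_i)_+$, so $\int\min_ip_i\ge1-m\tau$. Hence $P_i=(1-m\tau)P'_0+m\tau P_i'$ for some laws $P_0',P_i'$.
\end{proof}

\section{Proofs for Lower Bound Analysis}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:member}}

If $\kappa:\R^d\to\R^d$ is a contraction that vanishes outside a set, then $\mathrm{id}+\kappa$ is a homeomorphism of $\R^d$ that preserves this set. Since $|\nabla\zeta_4|\le1/(Kh)$ and $0\le w_\theta\le K$, the map $W-\mathrm{id}$ is $3\alpha$-Lipschitz. So $W$ preserves each block, and $W^{-1}$ is $2$-Lipschitz. On the $m$th block,
\[
\xi\circ W^{-1}(z)=(-1)^{b_m}\alpha^2h\,\zeta_3(W^{-1}(z)-x^m)\sin\frac{\pi z_2}{\alpha h}.
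\]
This function is $C\alpha$-Lipschitz. Changing $z_1$ changes only the first two coordinates of $W^{-1}(z)$, so its derivative in $z_1$ is at most $2\alpha^2/N$ in absolute value. As $a^{-1}$ is $N$-Lipschitz, $\xi\circ W^{-1}\circ f_0^{-1}$ is $C\alpha$-Lipschitz. Therefore
\[
f_{b,\theta}=U\circ f_0\circ W,\qquad U:=\mathrm{id}+(\xi\circ W^{-1}\circ f_0^{-1})\,e_1,
\]
where $U^{\pm1}$ and $W^{\pm1}$ are $(1+C\alpha)$-Lipschitz bijections of $I^d$. Since $f_0$ is $\sqrt L$-Lipschitz, $f_{b,\theta}$ is an $L$-Lipschitz bijection for small $\alpha$.

If $N=1$, then $f_0=\mathrm{id}$, and $f_{b,\theta}^{-1}$ is also $L$-Lipschitz. Let $N\ge2$. The map $f_0^{-1}-\mathrm{id}$ is $N$-Lipschitz and bounded by $8Nh/\rho$. Moreover,
\[
N\min\{t,h\}\le c_1\bo(\delta_n)\min\{t/\delta_n,1\}\le c_1\omega(t).
\]
Thus, for $t=|y-y'|$ and small $\alpha,c_1$,
\[
|f_{b,\theta}^{-1}(y)-f_{b,\theta}^{-1}(y')|\le(1+C\alpha)\Bigl(t+\frac{16N}\rho\min\{t,h\}\Bigr)
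\le(1+C\alpha)\Bigl(\frac1L+\frac{16c_1}\rho\Bigr)\omega(t)\le\omega(t).
\]

Finally, let $y\in E_m$ and $x=f_{b,\theta}^{-1}(y)$. Then $|x_1-a^{-1}(y_1)|\le\alpha^2Nh$, $|x_2-y_2|\le\alpha Kh$, and $x_j=y_j$ for $j\ge3$. So $x\in x^m+B(2)$. There the cutoff $\zeta_3$ equals one and $a$ has slope $1/N$. Since $W_2(x)=y_2$, solving $y_1=a(x_1)+\xi(x)$ gives \eqref{eq:sep}. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}

Divide each block into \emph{boxes} indexed by $v\in\{-4N,\dots,4N-1\}^2$, according to the condition $(u_1,u_2)/h\in v+[0,1)^2$. Put
\[
\nu:=2\overline p\,nh^2(8Kh)^{d-2},\qquad \eta^2:=\nu h^2K^3/\sigma^2 .
\]
By \eqref{eq:scales}, $\eta^2\le Cc_0^{d+2}$, so $\eta$ can be made as small as we wish. By Chernoff's inequality, all boxes contain at most $\nu$ covariates with probability at least $1-h^{-d}e^{-\nu/6}$. This exceeds $1/2$ for $n$ large, because $c_0\gamma_n/\log n\le h\le\gamma_n$.

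Condition on such a design. It suffices to show that the conditional error probability is at least $1/4$. The parameters and responses of different blocks are independent, so we consider one block and drop the index $m$. Response coordinates other than the first two carry no information. We use the fact that two Gaussian laws with covariance $s^2\mathrm{Id}$ and means at distance $D$ are at total variation distance at most $D/(2s)$.

\paragraph{Step 1: The second coordinates.}
The vector $(Y_{i2}-X_{i2})_i$ has law $N(\Gamma\epsilon,\sigma^2\mathrm{Id})$ for a known matrix $\Gamma$ with entries in $[0,h]$. The row sums of $\Gamma$ are at most $hK$. Each $\epsilon(k)$ affects at most $(K+1)^2$ boxes, so the column sums are at most $4h\nu K^2$. Hence
\[
\|\Gamma\|_{\mathrm{op}}^2\le4\nu h^2K^3=4\eta^2\sigma^2 .
\]
The vector can therefore be simulated from independent observations $N(\epsilon(k),(2\eta)^{-2})$: apply $\Gamma$ to them, and add Gaussian noise with covariance $\sigma^2\mathrm{Id}-(2\eta)^{-2}\Gamma\Gamma^\top$. By Lemma~\ref{lem:erasure}, these observations can in turn be simulated if each $\epsilon(k)$ is disclosed independently with probability $2\eta$.

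\paragraph{Step 2: The first coordinates.}
On the support of $\zeta_3$ we have $\zeta_4=1$, so
\[
\xi(x)=\alpha^2h\,\zeta_3(u)\sin\Bigl(\frac{\pi x_2}{\alpha h}+\pi\{b+w_\theta(u_1/h,u_2/h)\}\Bigr).
\]
On box $v$, this is determined by the parity of $b+w_\theta(v)$ and the differences $w_\theta(v')-w_\theta(v)$, $v'\in v+\{0,1\}^2$. These differences involve only the bits $\epsilon(k)$ with $k$ in
\[
\Lambda_v:=\Lambda\cap\partial(v+[0,K]^2),
\]
a set of four points. The first response coordinates in box $v$ thus have one of $32$ Gaussian laws, indexed by five bits. Their total variation distances are at most $h\sqrt\nu/\sigma=\eta K^{-3/2}$. By Lemma~\ref{lem:erasure}, these responses can be simulated if the five bits are disclosed with probability $32\eta K^{-3/2}$.

We may therefore replace the data by the disclosures of Steps 1 and 2. They are governed by independent coins, which are independent of $(b,\theta)$.

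\paragraph{Step 3: A labelled graph.}
Join each $k\in\Lambda$ to $k+(1,1)$ by a \emph{diagonal} edge, to $k+(K,0)$ by a \emph{horizontal} edge, and to $k+(0,K)$ by a \emph{vertical} edge. The graph has degree six. Give the edge $kk'$ the label
\[
\theta(k)+\theta(k')+b\cdot\mathbf 1\{kk'\text{ is horizontal}\}\pmod 2 .
\]
The bit $\epsilon(k)$ is the label of a diagonal edge.

Given $v$, let $r\in\{0,\dots,K-1\}$ satisfy $r\equiv v_2-v_1\pmod K$. The points of $\Lambda$ in the window at $v$ are $v+(r+i,i)$ for $0\le i<K-r$, and $v+(i,K-r+i)$ for $0\le i<r$. Telescoping along these two runs gives, modulo two,
\[
b+w_\theta(v)\equiv\bigl\{b+\theta(v+(0,K-r))+\theta(v+(K,K-r))\bigr\}+\bigl\{\theta(v+(r,0))+\theta(v+(r,K))\bigr\}.
\]
This is the sum of the labels of one horizontal and one vertical edge. The five bits of box $v$ are thus determined by the labels of six edges, each starting at a point of $\Lambda_v$.

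When a coin calls for a disclosure, declare its one or six edges \emph{open} and reveal their labels. This can only add information. A point belongs to $\Lambda_v$ for at most $4K$ values of $v$. So the success probabilities of the coins that can open a given edge sum to at most
\[
2\eta+4K\cdot32\eta K^{-3/2}\le130\eta .
\]

\paragraph{Step 4: Long open paths are unlikely.}
Assume $130\eta\le1$. We claim that any $j$ distinct edges are all open with probability at most $(130\eta)^{j/6}$. To see this, sum over the coins that can open the first edge. For each such coin, delete from the list the at most six edges that it opens. The event that the remaining edges are open is independent of this coin, and the claim follows by induction.

All open edges lie in $[-4N,5N+1]^2$, which has at most $121N^2\le121e^{2K}$ integer points. Hence an open self-avoiding path with $K$ edges exists with probability at most
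\[
121\,\bigl\{6e^2(130\eta)^{1/6}\bigr\}^K\le1/2
\]
when $\eta$ is small.

\paragraph{Step 5: Without a long path the bit is hidden.}
Fix an outcome of the coins with no such path. The first coordinates of the steps of a cycle sum to zero. So a simple cycle with an odd number of horizontal edges has at least $K$ diagonal edges, and it contains a self-avoiding path with $K$ edges. Every open cycle therefore has an even number of horizontal edges.

It follows that there is $\theta':\Lambda\to\{0,1\}$, depending only on the coins, such that $\theta'(k)+\theta'(k')\equiv\mathbf 1\{kk'\text{ is horizontal}\}$ on all open edges. The bijection $(b,\theta)\mapsto(b+1,\theta+\theta')$, taken modulo two, preserves the prior and all revealed labels. So $b$ is uniform given the revealed information. With Step 4, every estimator errs with probability at least $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

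Given $\bar g_n$, let $\hat b_m$ be the value of $b_m$ for which \eqref{eq:sep} is closer in $L^2(E_m)$ to the first coordinate of $\bar g_n$. The sets $E_m$ are disjoint rectangles of volume $\vol B(1)/N\ge c/(MN)$. Their side in the direction $e_2$ is $2Nh\ge\alpha h$, so $\sin^2(\pi y_2/(\alpha h))$ has mean at least $1/4$ on them. Hence
\[
\|\bar g_n-f_{b,\theta}^{-1}\|_2^2\ge c\,Nh^2\,Z,\qquad Z:=\frac1M\sum_{m=1}^M\mathbf 1\{\hat b_m\ne b_m\}.
\]
Proposition~\ref{prop:hide} gives $\E Z\ge1/8$. Since $Z\le1$, we obtain $\PP(Z\ge1/16)\ge1/16$. The first assertion follows from $Nh^2\asymp r_n$.

For the second, use the construction with $N=K=1$, $h=c_0\gamma_n$ and $\theta_m\equiv0$. These maps and their inverses are $L$-Lipschitz, as shown above. On $x^m+B(1)$ the first coordinate of the map is $x_1+(-1)^{b_m}\alpha^2h\sin(\pi x_2/(\alpha h))$. With probability at least $1/2$, every block has at most $64\nu$ covariates. The two laws for a block are then at total variation distance at most $8\eta\le1/2$. So each bit is again missed with probability at least $1/8$, and the same argument gives the lower bound $ch^2\asymp\gamma_n^2$. \qed

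\section{Multiscale Deconvolution: Proof of Proposition~\ref{prop:deconv}}\label{app:deconv}

The response coordinates are independent given the design. It suffices to construct the measures for one coordinate, with regression function $f$, and to take products.

Choose a cell $Q_J$ with vertex $v$, and let $Q_0\supset\dots\supset Q_J$ be its ancestors, so that $Q_j$ has side $2^{-j}A$. Let $n_j\ge cn(2^{-j}A)^d$ be the number of observations of the relevant part in $Q_j$, and let $\bar Y_j$ be their average response. Put
\[
Z_0:=\bar Y_0,\qquad Z_j:=\bar Y_j-\bar Y_{j-1}\quad(1\le j\le J).
\]
For $j\le j'$ we have $\operatorname{Cov}(\bar Y_j,\bar Y_{j'})=\sigma^2/n_j$. Hence the $Z_j\sim N(u_j,\tau_j^2)$ are independent, with known variances. By \eqref{eq:A} and the Lipschitz property,
\begin{equation}\label{eq:levels}
\tau_j^2\le C2^{jd}A^2/K,\qquad |u_j|\le a_j:=2L\sqrt d\,2^{-j}A\quad(j\ge1),\qquad\Bigl|\sum_{j=0}^Ju_j-f(v)\Bigr|\le C\delta .
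\end{equation}
For each $j$ we construct from $Z_j$ a signed measure $\hat\pi_j$ whose mean $\pi_j$ is a probability measure concentrated near $u_j$.

\paragraph{Level $0$.} Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\widehat\kappa$ is supported in $[-1,1]$. Put $s=\tau_0/\delta$, so that $s^2\le CK$. Let $\kappa_s$ have Fourier transform $\widehat\kappa(t)e^{s^2t^2/2}$, and let $\hat\pi_0$ have density $\delta^{-1}\kappa_s((z-Z_0)/\delta)$. Its mean $\pi_0$ has density $\delta^{-1}\kappa((z-u_0)/\delta)$. The Cauchy--Schwarz and Plancherel relations give
\begin{equation}\label{eq:level0}
\|\hat\pi_0\|\le C\bigl(\|\widehat{\kappa_s}\|_{L^2(\R)}+\|\widehat{\kappa_s}'\|_{L^2(\R)}\bigr)\le e^{CK},
\qquad\text{while}\quad\int|z-u_0|^p\,\pi_0(\mathrm dz)\le C\delta^p .
\end{equation}

\paragraph{Levels $1\le j\le J$.} Put $k_j:=\lceil K2^{-j/2}\rceil\le2K2^{-j/2}$. Let $\mathcal J_j$ be the Jackson kernel \citep[Chapter 7]{DL}, that is, the probability density on the circle proportional to $\{\sin(k_jt/2)/\sin(t/2)\}^{2p}$. It is an even trigonometric polynomial of degree at most $D_j:=pk_j$, and
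\[
\mathcal J_j(t)\le Ck_j(1+k_j|t|)^{-2p}\qquad(|t|\le\pi).
\]
The formula
\[
P_j(t,a_j\cos\vartheta):=\mathcal J_j(t-\vartheta)+\mathcal J_j(t+\vartheta)
\]
defines a real polynomial $P_j(t,\cdot)$ of degree at most $D_j$, bounded by $Ck_j$ on $[-a_j,a_j]$. Let $\pi_j$ be the image of $P_j(t,u_j)\dd t$, $t\in[0,\pi]$, under $t\mapsto a_j\cos t$. If $u_j=a_j\cos\vartheta$, this is the law of $a_j\cos(\vartheta+\Theta)$ with $\Theta\sim\mathcal J_j$. Therefore
\begin{equation}\label{eq:levelj}
\Bigl(\int|z-u_j|^p\,\pi_j(\mathrm dz)\Bigr)^{1/p}\le Ca_j/k_j\le C\delta2^{-j/2}.
\end{equation}

Define $\hat\pi_j$ in the same way, with $P_j(t,u_j)$ replaced by the real number $\E_GP_j(t,Z_j+\mathrm i\tau_jG)$. Here $G$ is an independent standard normal variable. This is an unbiased estimator of $P_j(t,u_j)$, because $Z_j-u_j+\mathrm i\tau_jG$ is rotation invariant in $\mathbb C$ and so its positive integer powers have mean zero.

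Bernstein's growth inequality states that a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^D\le(1+2|z|)^D$. Together with the Gaussian moment bound $(\E|G|^{2D})^{1/(2D)}\le C\sqrt D$, it gives
\begin{equation}\label{eq:costj}
(\E\|\hat\pi_j\|^2)^{1/2}\le Ck_j\bigl(3+C\sqrt{D_j}\,\tau_j/a_j\bigr)^{D_j}\le e^{Cjk_j}.
\end{equation}
The last step uses $\sqrt{D_j}\,\tau_j/a_j\le C2^{j(d/2+1)}$, which follows from \eqref{eq:levels} and $D_j\le CK$.

\paragraph{Combination.} Take the convolutions $\hat\pi_0*\dots*\hat\pi_J$ and $\pi_0*\dots*\pi_J$. Independence gives (i). Minkowski's inequality and \eqref{eq:levels}--\eqref{eq:levelj} give (ii). The total variation norm is submultiplicative and $\sum_jjk_j\le CK$, so independence, \eqref{eq:level0} and \eqref{eq:costj} give (iii). \qed

\section{Proofs for Upper Bound Analysis}\label{app:upper}

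\subsection{Proof of Proposition~\ref{prop:gtilde}}

Write $f=f_*$, $g=f^{-1}$ and $\mathsf e(x)=|\check f(x)-f(x)|$. For $n$ large, $A\le1/4$. Let $\mathcal A$ be the event that the design is regular and $\|\mathsf e\|_\infty\le1/4$. The first condition fails with probability at most $C\delta^{-d}\exp(-cn\delta^d)$. If the second fails, then $\|\mathsf e\|_{p^2}\ge c$, because $\mathsf e$ is $2L$-Lipschitz. Lemma~\ref{lem:pilot} now gives $\PP(\mathcal A^c)\le C/n\le C\delta^2$. Since $\tilde g$ and $g$ are bounded, it suffices to work on $\mathcal A$.

Let $\E'$ denote expectation given the design and the pilot. Fix the coordinate $j$, and put
\[
B_t:=\E'G_t-\chi_t\circ g,\qquad N_t:=G_t-\E'G_t .
\]
Since $\chi_t\circ g$ takes values in $[0,\lambda]$,
\begin{equation}\label{eq:decomp}
|\tilde g_j-g_j|\le\sum_t\min\{\lambda,|B_t|\}+\sum_t|N_t| .
\end{equation}
Let $\Sigma_t:=\{x\in I^d\mid(t-1)\lambda\le x_j+1\le t\lambda\}$, so that $|\nabla\chi_t|=\mathbf 1_{\Sigma_t}$ a.e. For $u\in\F_\omega$, $x,y\in I^d$ and $R\ge1$, we have
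\begin{equation}\label{eq:local}
|y-u(x)|\le R\delta\quad\Longrightarrow\quad|(u^{-1})_j(y)-x_j|\le\min\{2,\omega(R\delta)\}\le2R\lambda .
\end{equation}

\paragraph{Step 1: The stochastic term.}
For every $z$, we have $|F_z-\check f|\le A$ and $|DF_z|\le CK$. The homotopy \eqref{eq:H} from $\check f$ to $F_z$ therefore satisfies $|H-\check f|+|\partial_sH|\le CK\delta$ and $|D_xH|\le CK$. By \eqref{eq:Delta},
\[
\|\Delta_{\chi_t}^Q[\check f,F_z]\|\le CK^d\delta\vol(Q\cap\Sigma_t).
\]
The factors of $\hat\mu_Q$ use different parts of the sample, so they are independent and $\E'\|\hat\mu_Q\|^2\le e^{CK}$. Since $\|S\mu\|_2\le\delta^{-d/2}\|\mu\|$, we obtain
\[
\E'\|V_{t,Q}\|_2^2\le e^{CK}\delta^{2-d}\vol(Q\cap\Sigma_t)^2 .
\]
Moreover, $V_{t,Q}$ is independent of $V_{t,Q'}$ for all but $CK^d$ cells $Q'$. Hence
\[
\sum_t\E'\|N_t\|_2^2\le CK^d\sum_{t,Q}\E'\|V_{t,Q}\|_2^2\le e^{CK}\delta^{2-d}\sum_Q\vol(Q)^2\le e^{CK}\delta^2 .
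\]
If $N_t(y)\ne0$, then $|y-\check f(x)|\le CK\delta$ for some $x\in\Sigma_t$. By \eqref{eq:local}, this holds for at most $CK$ values of $t$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
\E'\Bigl\|\sum_t|N_t|\Bigr\|_2^2\le e^{CK}\delta^2 .
\end{equation}

\paragraph{Step 2: The bias.}
Let $\mu=\bigotimes_v\mu_v$. Proposition~\ref{prop:deconv}(i) and the independence of the factors of $\hat\mu_Q$ give
\[
\E'G_t=S(\chi_t\circ\check f^{-1})+\varsigma(\check f)\int S\Delta_{\chi_t}[\check f,F_z]\,\mu(\mathrm dz).
\]
On $\mathcal A$, Proposition~\ref{prop:rep} applies to every $F_z$. Therefore $B_t=B_t'+B_t''$, where
\[
B_t':=S(\chi_t\circ g)-\chi_t\circ g,\qquad B_t'':=\varsigma(f)\int S\Delta_{\chi_t}[f,F_z]\,\mu(\mathrm dz).
\]
Let $t(y)$ be the first index with $g(y)\in\Sigma_{t(y)}$, and put $m_t(y):=(1+|t-t(y)|)^2$. Since $\sum_t1/m_t\le C$, the Cauchy--Schwarz inequality gives
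\begin{equation}\label{eq:weights}
\Bigl(\sum_t\min\{\lambda,|B_t|\}\Bigr)^2\le C\lambda\sum_tm_t\,(|B_t'|+|B_t''|).
\end{equation}

The function $B_t'$ vanishes on each cell that does not meet $f(\Sigma_t)$, since $\chi_t\circ g$ is constant there by connectedness. On the other cells, $m_t\le C$ by \eqref{eq:local}. Lemma~\ref{lem:BV} yields
\begin{equation}\label{eq:B1}
\sum_t\int m_t|B_t'|\dd y\le C\delta\sum_t\vol(\Sigma_t)\le C\delta .
\end{equation}

For $B_t''$, define
\[
R_Q(z):=1+\delta^{-1}\sum_{v\in\mathcal V(Q)}\bigl\{|z_v-f(v)|+(\mathsf e(v)-A)_+\bigr\}.
\]
The projection $[\,\cdot\,]_A$ is $1$-Lipschitz and moves $(f-\check f)(v)$ by $(\mathsf e(v)-A)_+$. So $[z_v-\check f(v)]_A$ is within $\delta R_Q$ of $(f-\check f)(v)$ for $v\in\mathcal V(Q)$. Also, $f-\check f$ varies by at most $C\delta$ on $Q$. It follows that $|F_z-f|\le C\delta R_Q$ and $|DF_z|\le CR_Q$ on $Q$. The homotopy from $f$ to $F_z$ thus satisfies
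\[
|H-f|+|\partial_sH|\le C\delta R_Q,\qquad|D_xH|\le CR_Q\qquad\text{on }Q\times[0,1].
\]
If $x\in Q\cap\Sigma_t$ and $H(x,s)\in\Omega$, then \eqref{eq:local} shows that $m_t\le CR_Q^2$ on the cell containing $H(x,s)$. By \eqref{eq:Delta},
\[
\int m_t\,\bigl|S\Delta_{\chi_t}[f,F_z]\bigr|\dd y\le C\sum_QR_Q^2\cdot R_Q^{d-1}\cdot\delta R_Q\cdot\vol(Q\cap\Sigma_t).
\]
Sum over $t$, integrate over $z$, and recall that $p=d+2$. Proposition~\ref{prop:deconv}(ii) gives
\begin{equation}\label{eq:B2}
\sum_t\int m_t|B_t''|\dd y\le C\delta\sum_Q\delta^d\int R_Q^p\dd\mu\le C\delta\Bigl\{1+\delta^{d-p}\sum_v(\mathsf e(v)-A)_+^p\Bigr\}.
\end{equation}

\paragraph{Step 3: Averaging over the pilot.}
Since $\mathsf e$ is $2L$-Lipschitz, $\delta^d\sum_v\mathsf e(v)^{p^2}\le C(\|\mathsf e\|_{p^2}^{p^2}+\delta^{p^2})$. We also have $(\mathsf e-A)_+^p\le A^{p-p^2}\mathsf e^{p^2}$ and $\delta\le C\gamma_n$. Lemma~\ref{lem:pilot} and \eqref{eq:A} give
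\[
\E\,\delta^{d-p}\sum_v(\mathsf e(v)-A)_+^p\le C\,(A/\delta)^p\,(\gamma_n/A)^{p^2}=C\,K^p\,(nA^p)^{-p}\le C .
\]
With \eqref{eq:weights}--\eqref{eq:B2}, this yields
\[
\E\,\mathbf 1_{\mathcal A}\Bigl\|\sum_t\min\{\lambda,|B_t|\}\Bigr\|_2^2\le C\lambda\delta\le C\delta\,\bo(\delta).
\]
Combining this with \eqref{eq:decomp} and \eqref{eq:var}, and summing over $j$, proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Our choice of $K$ satisfies $K\asymp\ell_n$ and $K\le\log n$. Hence $\delta\asymp\delta_n$ and $\bo(\delta)\asymp\bo(\delta_n)$. By \eqref{eq:basic},
\[
e^{C_1K}\delta^2\le Ce^{\ell_n}\delta_n^2\le Cr_n .
\]
Proposition~\ref{prop:gtilde} and Lemma~\ref{lem:pilot} therefore give $\E\varrho_l(f_*)\le C$ for each group $l$. If $\varrho(f_*)>t$, then at least $k_0$ of the independent variables $\varrho_l(f_*)$ exceed $t$. By Markov's inequality,
\[
\PP(\varrho(f_*)>t)\le2^{2k_0}(C/t)^{k_0}.
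\]
Since $k_0>q'$, we obtain $\E\varrho(f_*)^{q'}\le C$.

Each of the inequalities $\varrho_l(\hat f_n)\le\varrho(\hat f_n)$ and $\varrho_l(f_*)\le\varrho(f_*)$ holds for at least $k_0$ of the $2k_0-1$ groups, so both hold for some $l$. The triangle inequality gives
\[
\gamma_n^{-1}\|\hat f_n-f_*\|_2+r_n^{-1/2}\|\hat f_n^{-1}-f_*^{-1}\|_2\le\varrho_l(\hat f_n)+\varrho_l(f_*)\le2\varrho(f_*)+1 .
\]
Taking moments of order $q'$ completes the proof. \qed

\end{document}
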